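\documentclass[journal,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ev}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
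\newcommand{\z}{\boldsymbol{z}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Fs}{\mathbb{F}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ls}{\mathbb{L}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmin}{\underline{p}}

\begin{document}

\title{When Asynchrony Replaces Averaging:\\Random Coordinate Updates of Non-Expansive Operators in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees for random coordinate updates usually ask for a contractive or averaged operator. This paper determines what happens when the operator is only non-expansive and no relaxation is applied. We consider operators with a fixed point on a finite-dimensional Euclidean space. The activations are i.i.d., all coordinates are active together with positive probability, and no two coordinates are always updated together. We prove that the iteration converges almost surely from every initial point if and only if the deterministic iteration has no non-convergent orbit that changes one coordinate at a time. The same criterion holds for single-coordinate sampling when the coordinates are scalar. When the criterion is met, convergence is almost surely linear for piecewise affine operators, even though the mean square error need not decay, and we give bounds under persistent errors for compact domains and for affine operators with a unique fixed point. As applications, with independent random participation, unrelaxed federated Peaceman-Rachford splitting with at least three agents converges on every convex problem with a primal-dual solution; and with independent packet losses, unrelaxed distributed ADMM converges on every solvable problem with differentiable convex costs.
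\end{abstract}

%------------------------------------------------------------------
\section{Introduction}\label{sec:introduction}
In federated learning and distributed optimization, only part of the state of an algorithm is refreshed at each step, because agents are unavailable or messages are lost. A convenient way to analyze this situation is to write the synchronous algorithm as an operator whose fixed points encode the solutions, and to let a random subset of its coordinates be applied at each iteration. Bastianello, Madden, Carli and Dall'Anese \cite{bmcd} develop such a stochastic operator framework, with additive errors and time-varying problems, for \emph{contractive} and for \emph{averaged} operators.

These hypotheses are standard. The almost sure convergence theorems of \cite{cp,bhi,arock} apply to a non-expansive operator after it has been relaxed, that is, mixed with the identity; see for example \cite[Theorem~3.2]{cp}. The analysis of distributed ADMM over lossy networks in \cite{bcst} likewise takes a relaxation parameter smaller than one. This leaves out the Peaceman-Rachford splitting \cite{lm} and its federated version FedSplit \cite{fedsplit}, whose operators are only non-expansive on general convex problems. Unrelaxed operators are allowed in \cite{ppr}, where the object of study is the normalized iterate $\x^\ell/\ell$. For cyclic updates, \cite{cwy} reports that unit steps worked in all its experiments, although its theory needs small ones.

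In this paper we study the unrelaxed iteration
\begin{equation}\label{eq:prototype}
    x_i^{\ell+1} = \begin{cases}
        \T_i \x^\ell + e_i^\ell & \text{if } i \text{ is active at time } \ell, \\
        x_i^\ell & \text{otherwise},
    \end{cases}
\end{equation}
where $\T$ is non-expansive, the coordinates $x_i$ may be vectors, and $e_i^\ell$ is an error. Leaving a coordinate unchanged with some probability resembles a relaxation, so we ask: \emph{does asynchrony make averaging unnecessary?}

A mean square analysis suggests that it does not. If $\T$ is a rotation of the plane and there are no errors, the usual Lyapunov function has constant expectation. Yet, as we will see, with independent activations the iterates converge to the origin almost surely and exponentially fast for every non-zero angle other than $\pm\pi/2$ and $\pi$. The three exceptions have a simple cause. For those angles some orbit of $\T$ changes only one coordinate at each step, and random activations can do nothing to such an orbit except slow it down. Our main result is that, in any finite dimension and for nonlinear operators, \emph{this is the only obstruction}.

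\vspace{.2cm}

\noindent\textbf{Contributions.} Throughout, the space is finite-dimensional, $\T$ has a fixed point, and the activations are i.i.d. over time. Items 2)--4) also need Assumption~\ref{as:patterns}: either all coordinates can be active together and no two are always updated together, or the coordinates are scalar and each can be active alone.
\begin{enumerate}
    \item With summable errors, $\T$ is almost surely an affine isometry on the convex hull of the cluster points of~\eqref{eq:prototype}, and the running averages converge to a fixed point (Proposition~\ref{pr:limit}).

    \item We prove that this isometry can only permute subspaces of single coordinates (Proposition~\ref{pr:rigidity}). This gives a necessary and sufficient condition for almost sure convergence from every initial point, which does not involve the activation probabilities (Proposition~\ref{pr:main}, the main result).

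    \item We deduce convergence of unrelaxed FedSplit for general convex costs and $n \geq 3$ agents, and of unrelaxed distributed ADMM for differentiable convex costs (Corollaries~\ref{cor:prs} and~\ref{cor:admm}). Both can fail when run synchronously.

    \item Under the same condition, we prove an almost sure linear rate for piecewise affine operators. We also bound the effect of persistent errors on compact domains and for affine operators with a unique fixed point (Propositions~\ref{pr:linear} and~\ref{pr:errors}).
\end{enumerate}

Several ingredients have precedents. Item 1) is a random counterpart of the description of limit sets of non-expansive maps \cite{edelstein,ds} and of Baillon's ergodic theorem \cite{baillon}, and it uses empirical measures as in \cite{breiman}. For a linear isometry, the alternative between convergence and an invariant set on which a martingale is frozen recalls the dark subspaces of quantum trajectories \cite{mk}. One step of our proof is the Perron-Frobenius argument for positive maps \cite{eh}. With scalar coordinates the obstruction is a negative feedback cycle, as for oscillations of asynchronous automata networks \cite{richard}. To our knowledge, the rigidity statement in 2) and the resulting criterion are new.

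\vspace{.2cm}

\noindent\textbf{Organization.} Section~\ref{sec:preliminaries} collects preliminaries, and Section~\ref{sec:framework} sets up the model starting from a federated example. Section~\ref{sec:as} contains the almost sure results and their applications, and Section~\ref{sec:rates} treats rates and persistent errors. Section~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

%------------------------------------------------------------------
\section{Preliminaries}\label{sec:preliminaries}

\subsection{Operators}
Let $\Hs = \Hs_1 \oplus \cdots \oplus \Hs_n$ be an orthogonal sum of finite-dimensional real Hilbert spaces. We write $\x = (x_1, \ldots, x_n)$, call $x_i$ the $i$-th \emph{coordinate}, and denote by $P_i$ the orthogonal projection onto $\Hs_i$. A vector or a subspace is \emph{local} if it is contained in some $\Hs_i$.

An operator $\T = (\T_1, \ldots, \T_n) : \Hs \to \Hs$ is \emph{non-expansive} if $\norm{\T\x - \T\y} \leq \norm{\x - \y}$ for all $\x, \y$. It is \emph{averaged} if it equals $(1-\alpha) I + \alpha \mathcal{R}$ with $\mathcal{R}$ non-expansive and $\alpha \in (0,1)$. Its set of fixed points is $\fix(\T)$. The next fact is classical, cf.~\cite{edelstein}.

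\begin{lemma}[Isometries are affine]\label{lem:affine}
If a non-expansive $\T$ preserves distances on a set $\K$, then $\T$ is an affine isometry on $\conv\K$.
\end{lemma}
\begin{proof}
Let $\z = \sum_k t_k \x_k$ be a convex combination of points of $\K$, and set $v = \frac12 \sum_{k,h} t_k t_h \norm{\x_k - \x_h}^2$. The points $\T\x_k$ give the same value of $v$, so
\begin{align*}
    \Big\lVert \T\z - \sum_k t_k \T\x_k \Big\rVert^2 &= \sum_k t_k \norm{\T\z - \T\x_k}^2 - v \\
    &\leq \sum_k t_k \norm{\z - \x_k}^2 - v = 0.
\end{align*}
Thus $\T$ is affine on $\conv\K$. By polarization, its linear part preserves inner products between differences of points of $\K$.
\end{proof}

\subsection{Probability}
Let $\{S_{\uv}\}_{\uv \in \U}$ be a finite family of continuous maps of a Euclidean space, and let $\uv$ be random, taking each value in $\U$ with positive probability. A non-empty closed set is \emph{invariant} if every $S_{\uv}$ maps it into itself. It is \emph{minimal} if it is compact, invariant, and has no proper invariant subset. These two notions do not depend on the probabilities. A probability measure $\mu$ is \emph{stationary} if $S_{\uv}\x$ has law $\mu$ whenever $\x$ has law $\mu$ and is independent of $\uv$.

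\begin{lemma}[Minimal sets]\label{lem:minimal}
(i) The support of a stationary measure is invariant. Every compact invariant set contains a minimal set, and every minimal set is the support of a stationary measure.

(ii) If $\phi$ is continuous on a minimal set $\K$ and $\ev{\phi(S_{\uv}\x)} = \phi(\x)$ on $\K$, then $\phi$ is constant on $\K$.
\end{lemma}
\begin{proof}
A stationary measure dominates a positive multiple of its image under each $S_{\uv}$, which gives the first claim. The second follows from Zorn's lemma. By the Krylov-Bogolyubov theorem a compact invariant set carries a stationary measure, and on a minimal set its support must be the whole set. For (ii), the set of maximizers of $\phi$ is invariant.
\end{proof}

We also use the following case of the Robbins-Siegmund theorem \cite{rs}. If $a^\ell, b^\ell \geq 0$ are adapted to a filtration $\{\mathcal{F}^\ell\}$, $\ev{a^{\ell+1} \mid \mathcal{F}^\ell} \leq a^\ell + b^\ell$, and $\sum_\ell b^\ell < \infty$ a.s., then $a^\ell$ converges a.s. to a finite limit.

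%------------------------------------------------------------------
\section{Motivation and Framework Development}\label{sec:framework}

\subsection{Motivating example: federated learning}\label{subsec:motivation}
Given closed proper convex costs $f_i$ on $\Hs_i$ and a subspace $\Ls \subset \Hs$, consider
\begin{equation}\label{eq:problem}
    \min_{\y \in \Hs} \ \sum_{i=1}^n f_i(y_i) \quad \text{s.t.} \ \y \in \Ls.
\end{equation}
A \emph{primal-dual solution} is a pair $(\y, \w) \in \Ls \times \Ls^\perp$ with $w_i \in \partial f_i(y_i)$ for all $i$. Let $\Pi$ be the orthogonal projection onto $\Ls$, let $R = 2\Pi - I$, and fix $\rho > 0$. The Peaceman-Rachford operator is
\begin{equation}\label{eq:prs}
    \T_i \x = (2\prox_{\rho f_i} - I)\big( (R\x)_i \big).
\end{equation}
It is non-expansive, since $R$ is orthogonal and each $2\prox_{\rho f_i} - I$ is non-expansive \cite{bc}. Its fixed points are the vectors $\y - \rho\w$ with $(\y, \w)$ a primal-dual solution, so $\Pi$ maps them to solutions of~\eqref{eq:problem}.

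In federated learning, $\Hs_i = \R^q$ and $\Ls = \{ y_1 = \cdots = y_n \}$. Then $\Pi$ is the average computed by the coordinator, and~\eqref{eq:prs} is FedSplit \cite{fedsplit}. With full participation this method may fail. If $f_1$ is the indicator of $\{0\}$, the other costs are zero and $q = 1$, then $\T$ rotates the plane spanned by $\Hs_1$ and $\Ls$ by the angle $2\arcsin(1/\sqrt{n})$, and the model oscillates forever. We will see that for $n \geq 3$ independent random participation removes every such oscillation.

\subsection{Stochastic operator framework}
For an activation pattern $\uv \in \{0,1\}^n$ set $P_{\uv} = \sum_i u_i P_i$ and
$$
    \hat{\T}_{\uv} \x = \x + P_{\uv} (\T\x - \x).
$$
Starting from a deterministic $\x^0$, iteration~\eqref{eq:prototype} reads
\begin{equation}\label{eq:update}
    \x^{\ell+1} = \hat{\T}_{\uv^\ell} \x^\ell + P_{\uv^\ell} \e^\ell, \qquad \ell \in \N.
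\end{equation}

\begin{assumption}[Stochastic framework]\label{as:framework}
(i) $\T : \Hs \to \Hs$ is non-expansive and $\fix(\T) \neq \emptyset$.
(ii) The patterns $\uv^\ell$ have a common law with $p_i := \pr{u_i^\ell = 1} > 0$, and $\uv^\ell$ is independent of $\mathcal{F}^\ell := \sigma(\uv^h, \e^h : h < \ell)$.
\end{assumption}

We denote by $\U$ the set of patterns with positive probability, and set $\pmin = \min_i p_i$. Invariant and minimal sets refer to the family $\{\hat{\T}_{\uv}\}_{\uv \in \U}$. The errors are called \emph{summable} if $\sum_\ell \ev{\norm{\e^\ell}} < \infty$.

\begin{assumption}[Activation patterns]\label{as:patterns}
At least one of the following holds.
\begin{itemize}
    \item[(A)] $\1 = (1, \ldots, 1) \in \U$, and for any $i \neq j$ some $\uv \in \U$ has $u_i \neq u_j$.
    \item[(B)] $\Hs_i = \R$ for all $i$, and $\U$ contains the $n$ patterns with a single active coordinate.
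\end{itemize}
\end{assumption}

\subsubsection{Update model}
Case (A) includes agents that are active independently with probabilities in $(0,1)$, as in the asynchronous experiments of \cite{bmcd}. It also allows correlation between agents, and the probability of $\1$ may be arbitrarily small. Its second requirement is only a convention, since coordinates that are always updated together can be merged. Case (B) includes the randomized Gauss-Seidel method.

\subsubsection{Scaled norm}
As in \cite{cp,bhi,bmcd}, let
$$
    W = \sum_i \frac{1}{p_i} P_i, \qquad \nnorm{\x}^2 = \langle \x, W\x \rangle,
$$
so that $\norm{\x} \leq \nnorm{\x} \leq \norm{\x}/\sqrt{\pmin}$. Taking expectations coordinate by coordinate gives
\begin{multline}\label{eq:energy}
    \ev{\nnorm{\hat{\T}_{\uv}\x - \hat{\T}_{\uv}\y}^2} = \nnorm{\x - \y}^2 \\
    + \norm{\T\x - \T\y}^2 - \norm{\x - \y}^2 \leq \nnorm{\x - \y}^2.
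\end{multline}
For an averaged operator and $\y \in \fix(\T)$, the inequality is strict unless $\x$ is a fixed point, and the known proofs rest on this. For an isometry it is always an equality.

\subsubsection{Operators}
The next definitions describe the obstruction to convergence, first through orbits and then through the shape of $\T$ near a fixed point.

\begin{definition}[Serial orbit]
An orbit $\{\T^k \x\}_{k \in \N}$ of the deterministic iteration is \emph{serial} if every increment $\T^{k+1}\x - \T^k\x$ is local.
\end{definition}

\begin{definition}[Relay]
A \emph{relay} of $\T$ is a triple $(\bar{\x}, \Ss, O)$, where $\bar{\x} \in \fix(\T)$, $\Ss \neq \{\0\}$ is a subspace and $O : \Ss \to \Ss$ is orthogonal, such that:
\begin{itemize}
    \item[(i)] $\T(\bar{\x} + \y) = \bar{\x} + O\y$ for all small enough $\y \in \Ss$;
    \item[(ii)] $1$ is not an eigenvalue of $O$;
    \item[(iii)] $\Ss$ is the orthogonal sum of non-zero local subspaces $\Ss_1, \ldots, \Ss_r$ that are permuted by $O$.
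\end{itemize}
\end{definition}

In a relay, a signal is handed from one coordinate to the next without being attenuated or split, and it comes back altered.

%------------------------------------------------------------------
\section{Almost Sure Convergence Analysis}\label{sec:as}

\subsection{Main results}
The first result holds for every i.i.d. activation law.

\begin{proposition}[Limit sets]\label{pr:limit}
Let Assumption~\ref{as:framework} hold.

(i) If $\K$ is minimal, then $\conv\K$ contains exactly one fixed point $\bar{\x}$ of $\T$, and it lies in the relative interior. With $\Ss = \spn(\K - \bar{\x})$, there is a linear isometry $O : \Ss \to \Hs$ such that $I - O$ is injective and
$$
    \T(\bar{\x} + \y) = \bar{\x} + O\y \quad \text{whenever } \bar{\x} + \y \in \conv\K.
$$

(ii) If the errors are summable, then almost surely the sequence~\eqref{eq:update} is bounded, its set of cluster points is a minimal set $\K$, and $\frac1N \sum_{\ell < N} \x^\ell$ converges to the fixed point in $\conv\K$.
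\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

For the synchronous iteration, any orthogonal map without the eigenvalue $1$ can act on a limit set. Asynchrony leaves very few possibilities.

\begin{proposition}[Rigidity]\label{pr:rigidity}
Let Assumptions~\ref{as:framework} and~\ref{as:patterns} hold, and let $\K$ be a minimal set with more than one point. Then the triple $(\bar{\x}, \Ss, O)$ of Proposition~\ref{pr:limit}(i) is a relay.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rigidity}.
\end{proof}

\begin{proposition}[Convergence criterion]\label{pr:main}
Let Assumptions~\ref{as:framework} and~\ref{as:patterns} hold. The following are equivalent.
\begin{itemize}
    \item[(a)] For every $\x^0$ and all summable errors, \eqref{eq:update} converges almost surely to a point of $\fix(\T)$.
    \item[(b)] For every $\x^0$, \eqref{eq:update} without errors converges with positive probability.
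    \item[(c)] Every serial orbit of $\T$ converges.
    \item[(d)] $\T$ has no relay.
\end{itemize}
\end{proposition}
\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c). Let the orbit of $\x^0$ be serial. If $\x$ is on this orbit and $\T\x - \x \in \Hs_i$, then $\hat{\T}_{\uv}\x = \T\x$ when $u_i = 1$, and $\hat{\T}_{\uv}\x = \x$ otherwise. Almost surely every coordinate is active infinitely often, so~\eqref{eq:update} runs through the orbit in order, with repetitions. Hence the orbit converges.

(c)$\Rightarrow$(d). Given a relay, take a small non-zero $\g \in \Ss_1$ and set $\x = \bar{\x} + (O - I)^{-1}\g$. Then $\T^{k+1}\x - \T^k\x = O^k\g$ is local and has norm $\norm{\g}$ for all $k$. This serial orbit does not converge.

(d)$\Rightarrow$(a). By Proposition~\ref{pr:rigidity} every minimal set is a single point, and Proposition~\ref{pr:limit} gives (a).
\end{proof}

\subsection{Discussion}

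\subsubsection{Comparison with averaged operators}
An averaged operator has no relay, since $\norm{\T\x - \bar{\x}} < \norm{\x - \bar{\x}}$ for $\x \notin \fix(\T)$. Averagedness is thus one way of satisfying (d), but much less is needed. For example, (d) holds if every small local perturbation of a fixed point is either shortened by $\T$ or spread over two or more coordinates. Condition (d) also does not mention the probabilities. Under (A), an arbitrarily small rate of failures is therefore enough for convergence.

\subsubsection{Idea of the rigidity proof}
The matrix $W$ plays two roles on a minimal set. It defines a quadratic form that is constant there, and, on each irreducible piece, it is proportional to the stationary covariance of the residual $\x - \T\x$. The synchronous update carries both roles over to $Q = O^{-m} W O^m$. When the form $Q$ is averaged against the covariance $Q$, an update with pattern $\uv$ lowers it by a multiple of $\norm{P_{\uv} Q (I - P_{\uv})}_F^2$. This number must be zero, so all the matrices $O^{-m} W O^m$ are block diagonal.

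\subsubsection{Scope}
The convergence in (a) can fail in infinite dimension even when (c) holds; see Section~\ref{subsec:infinite}. We do not know whether Propositions~\ref{pr:rigidity} and~\ref{pr:main} extend to all activation laws with $\1 \notin \U$, for instance to vector coordinates updated one at a time. Proposition~\ref{pr:limit} does cover that case.

\subsection{Convergence of unrelaxed splitting methods}
We return first to the example of Section~\ref{subsec:motivation}.

\begin{corollary}[Peaceman-Rachford splitting]\label{cor:prs}
Let Assumptions~\ref{as:framework}(ii) and~\ref{as:patterns} hold, and fix $\Ls$ and $\rho > 0$. The following are equivalent.
\begin{itemize}
    \item[(i)] Property (a) of Proposition~\ref{pr:main} holds for~\eqref{eq:prs}, for all closed proper convex $f_i$ such that~\eqref{eq:problem} has a primal-dual solution.
    \item[(ii)] $R$ maps no non-zero local vector to a local vector.
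\end{itemize}
For the consensus subspace, (ii) holds if and only if $n \geq 3$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:prs}.
\end{proof}

No smoothness, strong convexity or restriction on $\rho$ is needed.

Next, consider a connected undirected graph with at least two nodes, where node $j$ has neighbors $\mathcal{N}_j$, degree $d_j$ and a cost $f_j$ on $\R^q$. There is one coordinate $x_{ij} \in \R^q$ for each ordered pair of neighbors. The distributed ADMM of \cite{bcst}, with relaxation parameter equal to one, is given by
\begin{equation}\label{eq:admm}
\begin{split}
    y_j(\x) &= \prox_{f_j/(\rho d_j)} \Big( \frac{1}{\rho d_j} \sum_{k \in \mathcal{N}_j} x_{jk} \Big), \\
    \T_{ij} \x &= 2\rho\, y_j(\x) - x_{ji}.
\end{split}
\end{equation}
The coordinate $(i,j)$ is active when the packet from $j$ to $i$ is delivered.

\begin{corollary}[ADMM with packet losses]\label{cor:admm}
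Let the $f_j : \R^q \to \R$ be convex and differentiable, let $\sum_j f_j$ have a minimizer, and let $\rho > 0$. Let the deliveries satisfy Assumptions~\ref{as:framework}(ii) and~\ref{as:patterns}, as independent losses with probabilities in $(0,1)$ do, and let the errors be summable. Then almost surely $\x^\ell$ converges, and all the $y_j(\x^\ell)$ converge to the same minimizer.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:admm}.
\end{proof}

Over a reliable network the statement is false: two nodes with zero costs swap their values forever.

%------------------------------------------------------------------
\section{Convergence Rates and Persistent Errors}\label{sec:rates}

\subsection{Main results}
We call $\T$ \emph{piecewise affine} if $\Hs$ is a finite union of polyhedra on each of which $\T$ is affine. The operator~\eqref{eq:prs} is of this type when each $f_i$ is a convex quadratic plus the indicator of a polyhedron.

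\begin{proposition}[Linear rate]\label{pr:linear}
Let Assumptions~\ref{as:framework} and~\ref{as:patterns} hold, with no errors. If $\T$ is piecewise affine and has no relay, then the limit $\x^\infty$ of~\eqref{eq:update} satisfies
$$
    \limsup_{\ell \to \infty} \norm{\x^\ell - \x^\infty}^{1/\ell} < 1 \qquad \text{a.s.}
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

We now allow errors that are biased and do not vanish and, in the affine case, a problem that changes over time.

\begin{proposition}[Persistent errors]\label{pr:errors}
Let Assumptions~\ref{as:framework} and~\ref{as:patterns} hold, let $\T$ have no relay, and let $\ev{\norm{\e^\ell}^2} \leq \nu^2$ for all $\ell$.

(i) For every compact $\D \subset \Hs$ there are numbers $\eta_N \to 0$, independent of the errors, such that if the iterates remain in $\D$ a.s., then
$$
    \ev{\dist(\x^\ell, \fix(\T))} \leq \min_{N \leq \ell} \Big( \eta_N + \frac{N\nu}{\sqrt{\pmin}} \Big).
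$$

(ii) Let $\T = M$ be linear with $I - M$ invertible. Suppose that step $\ell$ of~\eqref{eq:update} uses the operator $\x \mapsto \bar{\x}^{\ell+1} + M(\x - \bar{\x}^{\ell+1})$, where the $\bar{\x}^\ell$ are deterministic and $\norm{\bar{\x}^{\ell+1} - \bar{\x}^\ell} \leq \sigma$. For each $s \in [1,2)$ there are $c > 0$ and $\chi \in (0,1)$, depending only on $M$, $s$ and the activation law, such that
$$
    \ev{\norm{\x^\ell - \bar{\x}^\ell}^s}^{1/s} \leq c \Big( \chi^\ell \norm{\x^0 - \bar{\x}^0} + \frac{\chi\sigma + \nu}{1 - \chi} \Big).
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{app:errors}.
\end{proof}

\subsection{Discussion}
For $s = 1$, the bound in (ii) has the form of the mean bound for contractions in \cite[Proposition~1]{bmcd}, although $M$ may now be orthogonal. Our constants come from limiting arguments and are not explicit.

By Markov's inequality, with probability $1 - \delta$ the error is at most $\delta^{-1/s}$ times the right-hand side of (ii). The restriction $s < 2$ cannot be removed. If $M$ is orthogonal and $\sigma = \nu = 0$, then $\ev{\nnorm{\x^\ell - \bar{\x}^0}^2}$ is constant by~\eqref{eq:energy}. For the same reason, $\delta^{-1/s}$ cannot be replaced by a sub-Weibull factor $\log^\theta(2/\delta)$, which would make the second moment decay.

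%------------------------------------------------------------------
\section{Illustrative Examples}\label{sec:examples}

\subsection{Matrices}
Let $\Hs_i = \R$ and $\T = M$ with $\norm{M} \leq 1$. A relay restricts $M$ to a signed permutation of some of the coordinates, and the absence of the eigenvalue $1$ means that each of its cycles is negative. Conversely, an entry of $M$ of modulus one is the only non-zero entry of its column. Hence, under Assumption~\ref{as:patterns}, the iteration converges a.s. from every point if and only if there are no distinct indices $i_1, \ldots, i_m$, $m \geq 1$, with
$$
    M_{i_2 i_1} M_{i_3 i_2} \cdots M_{i_1 i_m} = -1.
$$
For the plane rotation by $\vartheta$ these products are $\cos\vartheta$ and $-\sin^2\vartheta$. This gives the exceptional angles $\pi$ and $\pm\pi/2$ of Section~\ref{sec:introduction}, and Proposition~\ref{pr:linear} gives the exponential rate for the others.

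\subsection{Infinite dimension}\label{subsec:infinite}
Let $\Hs = L^2(\{1,2\}^{\mathbb{Z}})$ with the uniform product measure, and let $\Hs_i$ consist of the functions supported on the sequences with $0$-th symbol $i$. Let $\tau$ be the shift and $\T\x = -\x \circ \tau$. This is an isometry whose only fixed point is $\0$. If $\T^k\g$ is local for all $k$, then $\g$ is supported on a null set, so every serial orbit is constant. However, starting from the constant function $1$, all error-free iterates take values in $\{\pm 1\}$. They stay at distance one from the fixed point.

%------------------------------------------------------------------
\appendices

\section{Proofs of Section~\ref{sec:as}}

\subsection{Proof of Proposition~\ref{pr:limit}}\label{app:limit}
\emph{Proof of (i).} Let $\mu$ be any stationary measure on $\K$, and let $\bar{\x}$ be its mean. The support of $\mu$ is $\K$ by minimality, so $\bar{\x}$ is in the relative interior of $\conv\K$. For continuous $\phi : \Hs_i \to \R$, stationarity gives
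$$
    \int \phi(x_i)\, d\mu = p_i \int \phi(\T_i\x)\, d\mu + (1 - p_i) \int \phi(x_i)\, d\mu.
$$
Thus $\T_i\x$ and $x_i$ have the same law under $\mu$. In particular $\T\x$ and $\x$ have the same mean and the same mean squared norm, and therefore
$$
    \iint \big( \norm{\x - \x'}^2 - \norm{\T\x - \T\x'}^2 \big)\, d\mu(\x)\, d\mu(\x') = 0.
$$
The integrand is continuous and non-negative, so $\T$ preserves distances on $\K$. By Lemma~\ref{lem:affine} it is an affine isometry on $\conv\K$, and $\T\bar{\x} = \int \T\x\, d\mu = \bar{\x}$. Let $O : \Ss \to \Hs$ be its linear part.

Translate so that $\bar{\x} = \0$. On $\K$ the updates are the linear maps
\begin{equation}\label{eq:A}
    A_{\uv} = I - P_{\uv} G, \qquad G = I - O.
\end{equation}
Suppose that $\vv \in \Ss$ and $O\vv = \vv$. For $\y \in \Ss$ we have $\langle \vv, G\y \rangle = \langle \vv, \y \rangle - \langle O\vv, O\y \rangle = 0$. Since $\ev{W P_{\uv}} = I$, the function $\phi(\y) = \langle \vv, W\y \rangle$ satisfies
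$$
    \ev{\phi(A_{\uv}\y)} = \phi(\y) - \langle \vv, G\y \rangle = \phi(\y).
$$
By Lemma~\ref{lem:minimal}(ii) it is constant on $\K$, and its mean under $\mu$ is zero. Hence it vanishes on $\Ss$, and $\nnorm{\vv}^2 = \phi(\vv) = 0$. So $G$ is injective, and $\bar{\x}$ is the only fixed point in $\conv\K$. In particular, all stationary measures on $\K$ have the same mean.

\emph{Proof of (ii).} For an invariant set $\K$ let $d_{\K}(\x) = \min_{\y \in \K} \nnorm{\x - \y}$. Applying~\eqref{eq:energy} and Jensen's inequality with $\y$ a minimizer gives
\begin{equation}\label{eq:distance}
    \ev{d_{\K}(\hat{\T}_{\uv}\x)} \leq d_{\K}(\x).
\end{equation}
Consequently
$$
    \ev{d_{\K}(\x^{\ell+1}) \mid \mathcal{F}^\ell} \leq d_{\K}(\x^\ell) + \ev{\nnorm{\e^\ell} \mid \mathcal{F}^\ell},
$$
and $d_{\K}(\x^\ell)$ converges a.s. by the Robbins-Siegmund theorem. Taking for $\K$ a single fixed point shows that $\{\x^\ell\}$ is a.s. bounded. The compact invariant sets form a separable space under the Hausdorff metric, and $d_{\K}(\x)$ is Lipschitz in $\K$, uniformly in $\x$. Hence, on one event of probability one, $d_{\K}(\x^\ell)$ converges for \emph{all} compact invariant $\K$.

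Let $\phi$ belong to a countable dense set of continuous functions vanishing at infinity, and let $\psi(\x) = \mathbb{E}[\phi(\hat{\T}_{\uv}\x)]$. The variables $\phi(\hat{\T}_{\uv^\ell}\x^\ell) - \psi(\x^\ell)$ are bounded martingale differences, so their averages tend to zero a.s. Moreover $\phi(\x^{\ell+1}) - \phi(\hat{\T}_{\uv^\ell}\x^\ell) \to 0$ a.s., because $\e^\ell \to \0$ and $\phi$ is uniformly continuous. It follows that, almost surely, every weak limit point $\mu$ of the empirical measures $\frac1N \sum_{\ell < N} \delta_{\x^\ell}$ satisfies $\int \phi\, d\mu = \int \psi\, d\mu$ for all these $\phi$, and so is stationary.

Fix an outcome for which all of the above holds. By boundedness a limit point $\mu$ exists, and its support consists of cluster points of $\{\x^\ell\}$. By Lemma~\ref{lem:minimal}(i) this support contains a minimal set $\K$. Then $\liminf_\ell d_{\K}(\x^\ell) = 0$, so $d_{\K}(\x^\ell) \to 0$ and the set of cluster points is exactly $\K$. Finally, every limit point of the empirical measures is a stationary measure on $\K$, and has mean $\bar{\x}$ by the proof of (i). Hence the running averages converge to $\bar{\x}$. \qed

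\subsection{Proof of Proposition~\ref{pr:rigidity}}\label{app:rigidity}
Translate so that $\bar{\x} = \0$, and use the notation~\eqref{eq:A}. Each $A_{\uv}$, $\uv \in \U$, maps $\K$ into $\K$, so $P_{\uv} G \Ss \subset \Ss$. Taking $\uv = \1$ in case (A), or summing over the single-coordinate patterns in case (B), gives $G\Ss \subset \Ss$. Since $G$ is injective, $G\Ss = \Ss$. Thus $O$ is an orthogonal map of $\Ss$ without the eigenvalue $1$, and $P_{\uv}\Ss \subset \Ss$. In both cases each $P_i$ is a product of factors $P_{\uv}$ and $I - P_{\uv}$ with $\uv \in \U$, so $P_i\Ss \subset \Ss$.

Property (i) of a relay holds because $\0$ is in the relative interior of $\conv\K$. It remains to prove (iii).

\smallskip
\emph{Case (A), step 1: reductions.} If a subspace of $\Ss$ is invariant under $O$ and all the $P_i$, so is its orthogonal complement in $\Ss$. Hence $\Ss$ is an orthogonal sum of such subspaces that are \emph{irreducible}, that is, contain no smaller non-zero one. It suffices to prove (iii) for each summand $\Fs$.

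The orthogonal projection of $\Ss$ onto $\Fs$ commutes with the $A_{\uv}$. The image of $\K$ spans $\Fs$. It is also minimal for the $A_{\uv}$, because the preimage in $\K$ of an invariant subset is invariant. We rename this image $\K$ and restrict all operators to $\Fs$.

Minimality depends on the activation law only through $\U$, so we may change the probabilities $\pi_{\uv} > 0$ of the patterns. For $i \neq j$, the difference $p_i - p_j = \sum_{\uv} \pi_{\uv}(u_i - u_j)$ is a non-zero linear function of $\pi$. We can therefore choose $\pi$ so that the $p_i$ are pairwise distinct, and we define $W$ with this choice. Then each $P_j$ is a polynomial in $W$.

\smallskip
\emph{Step 2: a conserved form.} Since $O$ is orthogonal, \eqref{eq:energy} applied to $O$ gives $\ev{\nnorm{A_{\uv}\y}^2} = \nnorm{\y}^2$. By Lemma~\ref{lem:minimal}(ii), $\langle \y, W\y \rangle$ is constant on $\K$. The map $O = A_{\1}$ is an isometry of the compact set $\K$ into itself, so $O\K = \K$. Fix $m \in \mathbb{Z}$ and set
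$$
    Q = O^{-m} W O^m.
$$
Then $\langle \y, Q\y \rangle$ is also constant on $\K$.

\smallskip
\emph{Step 3: the covariance of the residual.} Orthogonality of $O$ gives
\begin{equation}\label{eq:G}
    G G^\top = G + G^\top, \qquad G^{-1} + G^{-\top} = I.
\end{equation}
Let $\mu$ be a stationary measure with support $\K$, and let
$$
    C = \int (G\y)(G\y)^\top d\mu(\y) \neq 0.
$$
With $B_{\uv} = I - G P_{\uv}$ we have $G A_{\uv} = B_{\uv} G$, so stationarity gives $\ev{B_{\uv} C B_{\uv}^\top} = C$. The matrix $W$ solves the same equation. Indeed, $\ev{P_{\uv} W} = \ev{P_{\uv} W P_{\uv}} = I$, so by~\eqref{eq:G}
$$
    \ev{B_{\uv} W B_{\uv}^\top} = W - G - G^\top + G G^\top = W.
$$
Let $t \geq 0$ be the largest number for which $C' = C - tW \succeq 0$. Then $C'$ is singular, and $C' \succeq \pi_{\uv} B_{\uv} C' B_{\uv}^\top$ for every $\uv \in \U$. Hence the range of $C'$ is invariant under each $B_{\uv}$, that is, under each $G P_{\uv}$. Taking $\uv = \1$, it is invariant under $G$, and so under $O$ and $G^{-1}$. It is then invariant under each $P_{\uv}$ and each $P_i$. By irreducibility $C' = 0$. Thus $C = tW$ with $t > 0$.

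Let $\mu_m$ be the image of $\mu$ under $O^{-m}$. It is a probability measure on $\K$, and since $G$ commutes with $O$,
\begin{equation}\label{eq:cov}
    \int (G\y)(G\y)^\top d\mu_m(\y) = tQ.
\end{equation}

\smallskip
\emph{Step 4: a trace identity.} Fix $\uv \in \U$ and write $P = P_{\uv}$. Let $\y \in \K$ and $\g = G\y$. Both $\y$ and $\y - P\g$ belong to $\K$, so step 2 gives
$$
    \langle P\g, Q P\g \rangle = 2 \langle P\g, Q G^{-1} \g \rangle.
$$
Integrating with respect to $\mu_m$ and using~\eqref{eq:cov},
$$
    \tr(PQPQ) = 2\tr(PQG^{-1}Q) = 2\tr(QPQ\,G^{-1}).
$$
The matrix $QPQ$ is symmetric, so by~\eqref{eq:G} the right-hand side equals $\tr(QPQ)$. Therefore
$$
    \norm{PQ(I - P)}_F^2 = \tr(QPQ) - \tr(PQPQ) = 0,
$$
where $\norm{\cdot}_F$ is the Frobenius norm. As $Q$ is symmetric, it commutes with $P$.

\smallskip
\emph{Step 5: conclusion.} By step 4, $Q$ commutes with every $P_{\uv}$, hence with every $P_i$. By step 1, $O^{-m} P_j O^m$ is a polynomial in $Q$, so it too commutes with every $P_i$. This holds for all $m$. Conjugating by powers of $O$, we find that the orthogonal projections
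$$
    O^{-m} P_j O^m, \qquad m \in \mathbb{Z}, \quad j \in \{1, \ldots, n\},
$$
commute with one another. So $\Fs$ is the orthogonal sum of their joint eigenspaces. Each of these is local, because the family contains the $P_j$. They are permuted by $O$, because conjugation by $O$ permutes the family. This proves (iii).

\smallskip
\emph{Case (B).} Now $\Ss$ is spanned by the standard basis vectors $\boldsymbol{b}_i$ with $i$ in some set $J$. As in step 2, $\nnorm{\y}$ is constant on $\K$. Updating coordinate $i$ alone shows that $|(O\y)_i| = |y_i|$ on $\K$. Hence no update changes $|y_i|$, and by Lemma~\ref{lem:minimal}(ii) it equals a constant $a_i$ on $\K$, with $a_i > 0$ for $i \in J$.

Let $i \in J$. Since $G\K$ spans $\Ss$, some $\y \in \K$ has $(O\y)_i \neq y_i$. Updating coordinate $i$ gives $\y' \in \K$ with $\y' - \y = \pm 2a_i \boldsymbol{b}_i$. The $j$-th entries of $O\y$ and $O\y'$ are $\pm a_j$. So the $j$-th entry of $a_i O\boldsymbol{b}_i$ lies in $\{0, \pm a_j\}$, while the norm of this vector is $a_i$.

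If $a_i$ is smallest among the indices in $J$, this forces $O\boldsymbol{b}_i = \pm\boldsymbol{b}_j$ with $a_j = a_i$. Thus $O$ permutes, up to sign, the basis vectors with the smallest $a_i$, and it preserves the span of the others. Repeating the argument on that span shows that $O$ is a signed permutation. \qed

\subsection{Proof of Corollary~\ref{cor:prs}}\label{app:prs}
Suppose that~\eqref{eq:prs} has a relay. Take a small non-zero $\g \in \Ss_1$, and let $j$ be such that $O\g \in \Hs_j$. Then
$$
    \norm{\g} = \norm{\T_j(\bar{\x} + \g) - \T_j\bar{\x}} \leq \norm{P_j R\g} \leq \norm{R\g} = \norm{\g},
$$
so $R\g \in \Hs_j$. By Proposition~\ref{pr:main}, (ii) implies (i).

Conversely, let $\0 \neq \g \in \Hs_i$ and $R\g \in \Hs_j$. We use the zero cost, for which $2\prox - I = I$, and the indicator of $\{0\}$, for which $2\prox - I = -I$. With these costs $(\0, \0)$ is a primal-dual solution. If $i \neq j$, let $f_j$ be the indicator and the other costs zero. Then $\T\g = -R\g$ and $\T R\g = \g$, and this quarter turn is a relay. If $i = j$, one of the vectors $\g \pm R\g$ is an eigenvector of $R$ in $\Hs_i$. One of the two choices of $f_i$ makes $\T = -I$ on its span, which is again a relay. So (i) fails.

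For the consensus subspace and $\g \in \Hs_i$, the $i$-th coordinate of $R\g$ is $(2/n - 1) g_i$ and the others are $(2/n) g_i$. For $\g \neq \0$ this vector is local exactly when $n \leq 2$. \qed

\subsection{Proof of Corollary~\ref{cor:admm}}\label{app:admm}
By~\eqref{eq:admm}, $\nabla f_j(y_j) + \rho d_j y_j = \sum_k x_{jk}$. At a fixed point, $2\rho y_j = x_{ij} + x_{ji} = 2\rho y_i$ on every edge. So the $y_j$ have a common value $y$, the quantities $x_{jk} - \rho y$ are antisymmetric, and $\sum_j \nabla f_j(y) = 0$. Conversely, let $y$ be a minimizer. Since the graph is connected, there are $w_{jk} = -w_{kj}$ with $\sum_k w_{jk} = \nabla f_j(y)$, and $x_{jk} = \rho y + w_{jk}$ is a fixed point.

Writing $\Delta$ for the difference between the values at two points and expanding the squares,
$$
    \norm{\Delta \T\x}^2 = \norm{\Delta\x}^2 - 4\rho \sum_j \langle \Delta y_j, \Delta \nabla f_j(y_j) \rangle.
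$$
Hence $\T$ is non-expansive. If the distance is preserved, each inner product vanishes. It is the sum of the two Bregman distances between the points, so both are zero. The gradient of $f_j$ at one point is then a subgradient at the other, and $\Delta \nabla f_j(y_j) = 0$.

Suppose that there is a relay. Let $\g \in \Ss_h$ be small and non-zero, with value $v \in \R^q$ in coordinate $(j,k)$. By the above, $\rho d_j \Delta y_j = v$. So $O\g$ has the value $(2/d_j - 1) v$ in coordinate $(k,j)$, the value $(2/d_j) v$ in the other coordinates $(i,j)$, and zero elsewhere. Since $O\g$ is local, $d_j \leq 2$, and its only non-zero coordinate equals $v$.

Take $m \geq 1$ with $O^m \Ss_h = \Ss_h$. Iterating gives $O^m\g = \g$, so $\g + O\g + \cdots + O^{m-1}\g$ is fixed by $O$. It is non-zero, since its coordinates sum to $mv$. This contradicts property (ii) of a relay. The claim now follows from Proposition~\ref{pr:main} and the continuity of the $y_j$. \qed

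%------------------------------------------------------------------
\section{Proofs of Section~\ref{sec:rates}}
Write $d = d_{\fix(\T)}$, and let $\phi_N(\x)$ be the expectation of $d(\x^N)$ for the error-free iteration started at $\x$. By~\eqref{eq:energy} and~\eqref{eq:distance}, $\phi_N$ is $1$-Lipschitz for $\nnorm{\cdot}$ and non-increasing in $N$. If $\T$ has no relay, then $d(\x^N) \to 0$ a.s. by Proposition~\ref{pr:main}, and $d(\x^N)$ is bounded in $L^2$ by~\eqref{eq:energy}. So $\phi_N \to 0$ pointwise, and by Dini's theorem
\begin{equation}\label{eq:dini}
    \eta_N := \max_{\x \in \D} \phi_N(\x) \to 0 \quad \text{for every compact } \D.
\end{equation}

\subsection{Proof of Proposition~\ref{pr:linear}}\label{app:linear}
Fix a closed ball $\D$. We claim that for some $N$
\begin{equation}\label{eq:half}
    \phi_N(\x) \leq d(\x)/2 \qquad \forall \x \in \D.
\end{equation}
Otherwise there are $\x_k \in \D$ with $\phi_k(\x_k) > \epsilon_k/2$, where $\epsilon_k = d(\x_k) > 0$. By~\eqref{eq:dini}, $\epsilon_k \to 0$. Let $\z_k \in \fix(\T)$ attain $d(\x_k)$. Along a subsequence, $\z_k \to \z \in \fix(\T)$ and $(\x_k - \z_k)/\epsilon_k \to \y$.

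For small $\vv$ we have $(I - \T)(\z + \vv) = \Gamma(\vv)$, where $\Gamma$ is Lipschitz and is linear on each of finitely many polyhedral cones covering $\Hs$. Let $h_1, \ldots, h_r$ list the linear functionals that define these cones, together with the scalar components of all linear pieces of $\Gamma$. The points $\w_k = (\z_k - \z)/\epsilon_k$ satisfy $\Gamma(\w_k) = \0$ for large $k$. Along a further subsequence, $h_j(\w_k) \to c_j \in [-\infty, \infty]$ for each $j$. Let $J$ be the set of indices with $c_j$ finite.

The linear map $(h_j)_{j \in J}$ has closed range, so there are $\w_k'$ with $\w_k' - \w_k \to \0$ and $h_j(\w_k') = c_j$ for $j \in J$. Each scalar component of $\Gamma(\w_k')$ tends to zero and is one of the numbers $h_j(\w_k')$, which are constant or tend to $\pm\infty$. Hence $\Gamma(\w_k') = \0$ for large $k$.

Fix any ball centered at $\0$. For $\vv$ in this ball and $k$ large, the signs of the $h_j(\w_k' + \vv)$ do not depend on $k$, and neither do the cones that contain $\w_k' + \vv$. Following the segment from $\0$ to $\vv$, we see that $\Gamma(\w_k' + \vv)$ does not depend on $k$. With $\z_k' = \z + \epsilon_k \w_k'$, there is thus an operator $\T_\infty$ such that on every ball, for all large $k$,
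$$
    \T_\infty \vv = \vv - \Gamma(\w_k' + \vv) = \frac{\T(\z_k' + \epsilon_k \vv) - \z_k'}{\epsilon_k}.
$$
This operator is non-expansive and fixes $\0$. It has no relay, since one would rescale to a relay of $\T$.

By~\eqref{eq:dini} for $\T_\infty$, after some number $N$ of steps from $\y$ the expected scaled distance to $\fix(\T_\infty)$ is at most $1/4$. The points reachable in at most $N$ steps, and their nearest fixed points, lie in one ball. Therefore $\phi_N(\z_k' + \epsilon_k\y) \leq \epsilon_k/4$ for large $k$. Since $\x_k = \z_k' + \epsilon_k\y + o(\epsilon_k)$,
$$
    \phi_k(\x_k) \leq \phi_N(\x_k) \leq \epsilon_k/4 + o(\epsilon_k).
$$
This contradiction proves~\eqref{eq:half}.

Let $\mathcal{E}_k$ be the event that $\x^0, \x^N, \ldots, \x^{(k-1)N}$ all lie in $\D$. By~\eqref{eq:half} and~\eqref{eq:distance}, $\ev{d(\x^\ell) 1_{\mathcal{E}_k}} \leq 2^{-k} d(\x^0)$ for $\ell \geq kN$. So for $1 < \lambda < 2^{1/N}$, the series $\sum_\ell \lambda^\ell d(\x^\ell)$ converges a.s. on the event that the trajectory stays in $\D$. Since $\norm{\x^{\ell+1} - \x^\ell} \leq \norm{\T\x^\ell - \x^\ell} \leq 2 d(\x^\ell)$, on this event $\norm{\x^\ell - \x^\infty} = O(\lambda^{-\ell})$. The trajectory is a.s. bounded, so countably many balls suffice. \qed

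\subsection{Proof of Proposition~\ref{pr:errors}}\label{app:errors}
\emph{Proof of (i).} Start an error-free copy of the iteration from $\x^{\ell - N}$, with the same activations. By~\eqref{eq:energy} and Jensen's inequality, the expected scaled distance between the two sequences grows by at most $\nu/\sqrt{\pmin}$ per step. Hence $\ev{d(\x^\ell)} \leq \eta_N + N\nu/\sqrt{\pmin}$ with $\eta_N$ as in~\eqref{eq:dini}, and $\dist(\cdot, \fix(\T)) \leq d$.

\emph{Proof of (ii).} Let $A_{\uv} = I - P_{\uv}(I - M)$ and $\Phi_k = A_{\uv^{k-1}} \cdots A_{\uv^0}$. Since $\fix(M) = \{\0\}$, Proposition~\ref{pr:main} applied to a basis gives $\Phi_k \to 0$ a.s. By~\eqref{eq:energy}, $\ev{\norm{\Phi_k}^2}$ is bounded, so $\ev{\norm{\Phi_k}^s} \to 0$ for $s < 2$. This sequence is submultiplicative by independence. Hence $\ev{\norm{\Phi_k}^s}^{1/s} \leq c\chi^k$ for some $c > 0$ and $\chi \in (0,1)$.

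The tracking error $\y^\ell = \x^\ell - \bar{\x}^\ell$ satisfies
$$
    \y^{\ell+1} = A_{\uv^\ell} \big( \y^\ell + \bar{\x}^\ell - \bar{\x}^{\ell+1} \big) + P_{\uv^\ell} \e^\ell,
$$
and $P_{\uv^h}\e^h$ is independent of the later activations. Unrolling the recursion and applying Minkowski's inequality,
$$
    \ev{\norm{\y^\ell}^s}^{1/s} \leq c\chi^\ell \norm{\y^0} + c \sum_{h=0}^{\ell-1} \chi^{\ell-h-1} (\chi\sigma + \nu).
$$
Summing the geometric series gives the claim. \qed

%------------------------------------------------------------------
\end{document}
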